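# How Much Depth Can Hops Replace in Graph Neural Networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

A $K$-hop graph neural network (GNN) aggregates from all nodes within distance $K$ in one layer, so $L$ layers see as far as $KL$ ordinary layers. Whether they can also perform the same inference is a different question. We answer it for root inference in the broadcast process on a tree, the standard test case for the open problem of whether belief propagation needs depth. Let the tree have height $n$ and $N$ leaves, and let messages have $W$ bits and be aggregated by sums or maxima. For every ergodic channel below the Kesten–Stigum threshold, we prove that an $L$-layer network has advantage at most $(Wn)^{O(L)}N^{-\Omega(1)}$. The bound is unconditional, holds for every $K$, and allows arbitrary message and update functions. A matching construction shows that, whenever reconstruction is possible below the threshold and $W\ge n^2$, the optimal depth is $\Theta(1+n/\min\{K,\log W\})$. Above the threshold, one layer of constant width is known to have constant advantage. Our lower bound extends to spectral filters, virtual nodes, and linear attention with sliding windows.

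## 1 Introduction

An ordinary GNN moves information across one edge per layer, so long-range tasks force it to be deep. A common remedy is **$K$-hop message passing**, in which a node receives a separate aggregate from each distance $1,\dots,K$ [1, 2, 6, 20]. This divides the depth needed to *reach* distant information by $K$. We ask how much it reduces the depth needed to *use* that information.

The broadcast process on a tree is a natural setting for this question. A label at the root is copied down the tree through a noisy channel, and the task is to infer it from the leaves. Belief propagation (BP) solves the task optimally with one layer per level. Above the Kesten–Stigum (KS) threshold, counting the leaf labels already gives information about the root [12]. Below it, counting fails [19], although BP still succeeds for many channels [17, 21].

Mossel [18] asked whether shallow networks can correlate with BP in this regime. Moitra, Mossel and Sandon [16] proved $\mathsf{NC}^1$-hardness for one particular channel, which gives a depth lower bound conditional on $\mathsf{TC}^0\ne\mathsf{NC}^1$. Huang and Mossel [9] treated every channel, but their depth bound applies to networks with polynomial activations of bounded degree. They point out the difficulty of handling ReLU or majority gates.

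In this work, we settle the depth question for $K$-hop GNNs. 1) We prove that **below the KS threshold, a layer of width $W$ does the work of at most $O(\log(Wn))$ levels of BP, however large $K$ is**. No assumption is made on activations, norms or weight sharing, and no complexity conjecture is used. 2) We give a matching construction, so **the optimal depth is $\Theta(1+n/\min\{K,\log W\})$**. In particular, the optimal width at constant depth $L$ is $N^{\Theta(1/L)}$. 3) We extend the lower bound to other long-range architectures.

## 2 $K$-hop message passing on broadcast trees and its depth

### 2.1 Notations

We work on the complete $d$-ary tree of height $n$, where $d,n\ge2$. It has root $o$ and $N=d^n$ leaves, and leaves have height $0$. Let $V_j$ be the set of nodes of height $j$, and let $V_j(v)$ be those in the subtree of $v$. Let $Q_v^k$ be the set of nodes at distance exactly $k$ from $v$.

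Fix an irreducible aperiodic transition matrix $P$ on $[q]$. Its stationary distribution is $\pi$, and $\lambda$ is the second largest modulus of its eigenvalues. All constants, including those in asymptotic notation, depend only on $P$ and $d$. Unnumbered constants $c,C>0$ may change from line to line.

### 2.2 The broadcast process

The root gets a label $\sigma_o\sim\pi$. Each child of a node with label $a$ independently gets a label from $P(a,\cdot)$. Let $X_v$ be the vector of leaf labels below $v$, and let $X=X_o$.

**Definition 1.** *The advantage of a possibly randomized function $Y$ of $X$ is*
$$\operatorname{Adv}(Y)=\max_{a,b}\ d_{\rm TV}\big(\operatorname{Law}(Y\mid\sigma_o=a),\ \operatorname{Law}(Y\mid\sigma_o=b)\big).$$

A guess based on $Y$ is correct with probability at most $\max_a\pi_a+\operatorname{Adv}(Y)$. The advantage also bounds the correlation with the BP posterior: for any $g$ with values in $[0,1]$,
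$$\big|\operatorname{Cov}\big(g(Y),\Pr(\sigma_o=a\mid X)\big)\big|=\pi_a\big|\mathbb E[g(Y)\mid\sigma_o=a]-\mathbb Eg(Y)\big|\le\operatorname{Adv}(Y).$$

The optimal advantage $\alpha_n=\operatorname{Adv}(X)$ decreases to a limit $\alpha_*$, and *reconstruction is possible* if $\alpha_*>0$. The KS threshold is $d\lambda^2=1$. Many channels have both $d\lambda^2<1$ and $\alpha_*>0$. An example is the symmetric channel with $1/d<\lambda<1/\sqrt d$ and $q$ large [17], which is the setting of the question in [18].

### 2.3 $K$-hop message passing with finite width

We use the $K$-hop framework of Feng et al. [6], with a bound on the size of a message.

**Definition 2.** *A $K$-hop GNN of depth $L$ and width $W$ starts with $h_v^0=\sigma_v$ at the leaves and a constant state elsewhere. Layer $l$ computes*
$$m_v^{l,k}=\bigoplus_{u\in Q_v^k}\mathrm{MES}_u^l(h_u^{l-1}),\qquad h_v^l=\mathrm{UPD}_v^l\big(h_v^{l-1},m_v^{l,1},\dots,m_v^{l,K}\big).\tag{1}$$
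*The messages of a layer are vectors of nonnegative integers. Coordinate $i$ has $p_i\ge1$ bits, and $\sum_ip_i\le W$. In each coordinate, $\oplus$ is either the exact sum or the maximum. The output is $h_o^L$.*

The maps $\mathrm{MES}$ and $\mathrm{UPD}$ are arbitrary and may depend on the node, so every positional encoding is allowed. Hidden states have unlimited size. Signed fixed-point messages, means and minima reduce to this definition. Some limit on message precision is necessary, since a single sum of unbounded numbers can encode all of $X$.

Several other designs fit Definition 2 after taking $K=2n$ and multiplying $W$ by a polynomial in $n$. Separate message functions for different hops can be concatenated. The $k$-th neighborhood under the graph diffusion kernel [6] is the union of $Q_v^k,Q_v^{k-2},\dots$. The $(v,u)$ entry of a spectral filter depends only on the distance and the heights of $v$ and $u$, so it suffices to give each height its own coordinates. A sum or max readout over all nodes costs one more layer.

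### 2.4 Depth lower bound for $K$-hop message passing

One layer with $K=n$ and $W=q$ gives the root the number of leaves of each label. If $d\lambda^2>1$, these counts have advantage bounded away from zero [12, 19]. Our main result concerns the other side of the threshold.

**Theorem 1.** *Suppose $d\lambda^2<1$. There are constants $c,C>0$ such that, for all $K,L,W\ge1$, every $K$-hop GNN of depth $L$ and width $W$ satisfies*
$$\operatorname{Adv}(h_o^L)\le (Wn)^{CL}\,N^{-c}.$$

The theorem also holds for networks with random features or dropout, by conditioning on their randomness.

Counting the bits that leave a subtree cannot prove Theorem 1, because a rounded BP message summarizes any subtree in $O(n)$ bits. The obstacle for the network is that this summary must be assembled by aggregation. The next definition captures what aggregation can produce.

**Definition 3.** *A product test on a finite set $\mathcal Y_1\times\dots\times\mathcal Y_m$ is a function $F(y)=\prod_i\psi_i(y_i)$, where the $\psi_i$ are complex and $|\psi_i|\le1$. A function $S$ on this set is a sketch of cost $B$ if, for every value $z$, the indicator $\mathbf 1[S=z]$ is a finite linear combination $\sum_Fc_{z,F}F$ of product tests, and $\sum_{z,F}|c_{z,F}|\le2^B$.*

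An aggregate of $W$-bit messages is a sketch of cost $O(Wn)$. We show that a sketch of cost $B$ carries information up only $O(\log B)$ levels.

**Proposition 1.** *Suppose $d\lambda^2<1$. There is a constant $C_1$ with the following property. Let $B\ge1$ and $0<\varepsilon<1$, and consider a broadcast tree of height $\Delta\ge C_1\log(2B/\varepsilon)$. Given the labels, let each leaf $u$ independently draw a finitely valued $Y_u$ from an arbitrary kernel $\kappa_u(\cdot\mid\sigma_u)$. Then every sketch $S$ of $(Y_u)_u$ of cost $B$ has $\operatorname{Adv}(S)\le\varepsilon$.*

The proof, in Appendix B, approximates each product test by a polynomial of degree $O(B+\log(1/\varepsilon))$ and then applies the low-degree theorem of [9].

Proposition 1 does not directly give Theorem 1. A layer computes about $N$ sketches at once, and together they may determine $X$. Moreover, later layers choose their sketches using earlier ones, and conditioning on those changes the law of the broadcast process.

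We handle both issues by working upward through the tree. In layer $l$, we disclose to all nodes the aggregates of the subtrees of height $ls$, where $s=O(\log(Wn))$. We show that everything disclosed so far can be simulated by revealing each label at height $ls$ with a small constant probability. Below the threshold, this probability can be reduced exponentially by moving further up. Once it is small enough, most subtrees used by the next layer contain no revealed label. Inside them the conditional law is exactly that of the original process, so Proposition 1 applies again. The details are in Appendix C.

## 3 Matching the lower bound by block belief propagation

### 3.1 Block belief propagation

A sum loses nothing if its terms occupy disjoint coordinates. With $d^s$ coordinates, a node can therefore collect the BP messages of all its descendants $s$ levels below, and run $s$ levels of BP inside its update function.

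**Theorem 2.** *For every $P$ and every $1\le s\le K$, there is a $K$-hop GNN with sum aggregation, depth $\lceil n/s\rceil$ and width $O(nd^s)$ whose advantage is at least $\alpha_n-2/N$. Its output determines a guess whose success probability is within $1/N$ of the Bayes optimum.*

The proof is in Appendix D. The construction uses the position of each node. We also show there that, for $K\ge2$, random node features allow all nodes to share the same maps, at the cost of a constant factor in depth.

### 3.2 The optimal depth and comparison with other architectures

Let $L^*_\alpha(n,K,W)$ be the least depth of a $K$-hop GNN of width $W$ with advantage at least $\alpha$.

**Theorem 3.** *Suppose $d\lambda^2<1$ and $0<\alpha<\alpha_*$. For all sufficiently large $n$, all $K\ge1$ and all $W\ge n^2$,*
$$L^*_\alpha(n,K,W)=\Theta\Big(1+\frac{n}{\min\{K,\log W\}}\Big).$$

The proof is also in Appendix D. The condition $W\ge n^2$ asks only for width of order $\log^2N$. Thus **hops replace layers at the full rate until $K$ is of order $\log W$, and further hops save at most a constant factor**.

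With unrestricted $K$ and polylogarithmic width $W\ge n^2$, the optimal depth is $\Theta(\log N/\log\log N)$. With unrestricted $K$ and constant depth $L$, Theorems 1 and 2 show that the optimal width is $N^{\Theta(1/L)}$. Achieving any constant advantage takes the same order of depth as achieving the Bayes optimum.

The same limitation applies to several other ways of adding long-range interactions.

**Proposition 2.** *Suppose $d\lambda^2<1$.*

1. *Let the messages of a $K$-hop GNN come from an alphabet of size $M$, and let each node apply an arbitrary function to its state and the multisets received from its hops. This allows attention with a distance bias. The advantage at depth $L$ is at most $(Mn)^{CL}N^{-c}$.*
2. *Add a virtual node to Definition 2, so that in each layer every node also receives the aggregate of all messages. The advantage is at most $CLWn\,e^{-c(n-KL)}$, in addition to the bound of Theorem 1.*
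3. *Regard the leaves, from left to right, as a sequence of tokens. In each layer, let every token emit a $W$-bit message. It then receives the individual messages of the tokens within $r\ge1$ positions, the aggregate over all earlier tokens, and the aggregate over all later tokens. Let the output be the aggregate of all messages in layer $L$. The advantage is at most $(Wrn)^{CL}N^{-c}$.*

The proof is in Appendix E. Part 2 says that a virtual node saves a 1-hop GNN only $O(\log(Wn))$ of its $n$ layers. Part 3 covers fixed-point linear attention, causal or bidirectional, combined with sliding-window softmax attention.

### 3.3 Complexity and limitation

Depth counts rounds of aggregation. Each update in Theorem 2 performs $O(d^s)$ BP steps, so the whole network performs $O(N)$ of them. The lower bound allows unlimited local computation.

Our results do not cover arbitrary circuits of polynomial size, which are the most general reading of the question in [18]. For global softmax attention, they apply only through Proposition 2(1), which is informative only for small alphabets. We do not determine the constants in Theorem 3 or treat the critical case $d\lambda^2=1$.

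## 4 Related Work

**Multi-hop GNNs and depth.** Multi-hop aggregation appears in [1, 2, 20], and Feng et al. [6] compare its distinguishing power with the Weisfeiler–Lehman hierarchy. Loukas [14] proves worst-case depth–width tradeoffs for 1-hop GNNs from communication bottlenecks. Alon and Yahav [3] identify over-squashing using tree tasks whose inputs cannot be compressed. Our task has a short summary of every subtree, and our bound holds on average and for every hop radius. Baranwal et al. [5] and Baranwal [4] study a classifier that adds up evidence by distance in the sparse contextual block model. There, depth means the radius of the neighborhood that is read. We fix the radius and ask how many rounds of aggregation are needed.

**Complexity of broadcasting on trees.** The KS threshold is sharp for label counts [19], for very noisy leaves [11], and for low-degree polynomials [8, 9, 13]. Mossel [18] proves lower bounds for learning from low-order histograms. Jain et al. [10] study 1-hop recursions with messages of constant size. Moitra et al. [16] conjecture $\mathsf{NC}^1$-completeness below the threshold. Theorem 1 extends the result of [19] from one vector of counts to many adaptive layers of arbitrary sums. Within the $K$-hop architecture, it removes the restriction to polynomial activations in [9].

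**Techniques.** We use the main theorem of [9] as a black box. Lemma 4 below is a quantitative form of the theorem of Janson and Mossel [11], proved by their second-moment method. Splitting product tests according to their total variance is an idea from pseudorandomness [7]. Removing one layer at a time is in the spirit of round elimination [15] and of the $\mathsf{AC}^0$ bound in [16], which treats the broadcast process as a random restriction.

## 5 Conclusion

We determined, up to constant factors, the depth that $K$-hop GNNs of width at least $n^2$ need for root inference below the KS threshold. Each layer can replace about $\min\{K,\log W\}$ levels of belief propagation. A larger receptive field therefore keeps reducing depth only if the width grows exponentially with it.

## A More about channels and sketches

In Appendices A–C we assume $d\lambda^2<1$ and fix $\rho$ with $\lambda<\rho<d^{-1/2}$. The space $H=\{\xi\in\mathbb R^q:\sum_a\pi_a\xi(a)=0\}$ is invariant under $P$, which has spectral radius $\lambda$ on it. Hence
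$$\|\xi\|_H^2=\sum_{t\ge0}\rho^{-2t}\sum_a\big(P^t\xi(a)\big)^2$$
defines a Euclidean norm on $H$. By this formula and the equivalence of norms, all $\xi\in H$ satisfy
$$\|P\xi\|_H\le\rho\|\xi\|_H,\qquad\|P^t\xi\|_\infty\le C\rho^t\|\xi\|_\infty.\tag{2}$$

An *$\varepsilon$-view* of a label $a$ is a random symbol that equals $a$ with probability $\varepsilon$ and $*$ otherwise. The *leakage* of a finite channel $a\mapsto\mu_a$ is $1-\sum_y\min_a\mu_a(y)$. The next lemma is the classical Doeblin decomposition.

**Lemma 1.** *Let $A=\max_{a,b}d_{\rm TV}(\mu_a,\mu_b)$. The leakage lies between $A$ and $qA$. If it is at most $\varepsilon\le1$, then a sample from $\mu_a$ can be generated from an $\varepsilon$-view of $a$, with no other access to $a$.*

*Proof.* The lower bound follows from $d_{\rm TV}(\mu_a,\mu_b)=1-\sum_y\min\{\mu_a(y),\mu_b(y)\}$. The upper bound follows by summing $\mu_1-\min_a\mu_a\le\sum_a(\mu_1-\mu_a)_+$ over $y$.

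The last claim is trivial for $\varepsilon\in\{0,1\}$. Otherwise, let $\nu$ be the distribution proportional to $\min_a\mu_a$. Then $(1-\varepsilon)\nu\le\mu_a$, so $\mu_a=(1-\varepsilon)\nu+\varepsilon\nu_a$ for some distribution $\nu_a$. Sample from $\nu$ on seeing $*$, and from $\nu_a$ on seeing $a$. ∎

**Lemma 2.** *Let $f_i:\mathcal Y_i\to\mathbb Z_{\ge0}$, and let $M$ be a positive integer.*

1. *If $\sum_if_i<M$ everywhere, then $\sum_if_i$ is a sketch of cost $\log_2M$.*
2. *If every $f_i<M$, then $\max_if_i$ is a sketch of cost $\log_2(2M)$.*
3. *If $S$ has cost $B$, and $S'_z$ has cost $B'$ for every value $z$ of $S$, then $(S,S'_S)$ has cost $B+B'$.*
4. *Grouping several input coordinates into one does not increase the cost.*

*Proof.* Let $\omega$ be a primitive $M$-th root of unity. For $0\le z<M$, the first two claims follow from
$$\mathbf 1\Big[\sum_if_i=z\Big]=\frac1M\sum_{t=0}^{M-1}\omega^{-tz}\prod_i\omega^{tf_i},\qquad\mathbf 1\big[\max_if_i=z\big]=\prod_i\mathbf 1[f_i\le z]-\prod_i\mathbf 1[f_i<z].$$
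For the third, multiply the expansions of $\mathbf 1[S=z]$ and $\mathbf 1[S'_z=z']$. A product of two product tests is a product test. A product test also remains one after grouping, which gives the fourth claim. ∎

## B Proof of Proposition 1

A function of the leaf labels has *degree at most $D$* if it is a sum of functions that each depend on at most $D$ leaves. We use the following case of Theorem 1.5 in [9].

**Theorem (Huang and Mossel).** *If $P$ is ergodic and $d\lambda^2<1$, there is $c_0>0$ such that the following holds for all sufficiently large $t$. On the complete $d$-ary tree of height $t$ with $\sigma_o\sim\pi$, every real function $f$ of the leaf labels of degree at most $e^{c_0t}$ satisfies*
$$\operatorname{Var}\big(\mathbb E[f\mid\sigma_o]\big)\le e^{-c_0t}\operatorname{Var}(f).$$

We also need the fact that linear statistics are sub-Gaussian below the threshold.

**Lemma 3.** *On a broadcast tree of any height, assign $f_w\in H$ to each leaf $w$. Then*
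$$\mathbb E\exp\Big(\sum_wf_w(\sigma_w)\Big)\le\exp\Big(C\sum_w\|f_w\|_\infty^2\Big).$$

*Proof.* Reveal the labels one at a time in breadth-first order, and consider the Doob martingale of the sum. It starts at $0$ by stationarity. For a node $v$ of height $t$, put $b_v=\sum_{w\in V_0(v)}P^tf_w$. The increment at $v$ is $b_v(\sigma_v)$ minus its conditional mean. By Hoeffding's lemma, its conditional exponential moment is at most $\exp(\|b_v\|_\infty^2/2)$. By (2) and Cauchy–Schwarz,
$$\sum_{v\in V_t}\|b_v\|_\infty^2\le C(d\rho^2)^t\sum_w\|f_w\|_\infty^2.$$
Since $d\rho^2<1$, summing over $t$ proves the lemma. ∎

We now prove Proposition 1. Below, $\|\cdot\|_2$ is the $L^2$ norm under the broadcast process.

**Step 1: average over the lowest levels.** Fix $k$ such that all entries of $P^k$ are at least some $p_0>0$. We may assume $\Delta\ge2k$.

In a tree of height $k$, all leaves have label $1$ with probability at least some $\delta>0$, whatever the root label is. Indeed, take a path of the chain of length $k$ from the root label to $1$, and let all nodes of each level take the corresponding label on this path.

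Fix a product test $F=\prod_u\psi_u(Y_u)$. For $w\in V_k$, define
$$\phi_w(x)=\prod_{u\in V_0(w)}\mathbb E[\psi_u(Y_u)\mid\sigma_u=x_u],\qquad\Psi_w(a)=\mathbb E[\phi_w(X_w)\mid\sigma_w=a].$$
Both have modulus at most $1$. By conditional independence,
$$G_F:=\mathbb E[F\mid\sigma_{V_k}]=\prod_{w\in V_k}\Psi_w(\sigma_w).$$
Put
$$z_w=\phi_w(1,\dots,1),\qquad r_w=\max_a|\Psi_w(a)-z_w|,\qquad R=\sum_{w\in V_k}r_w^2.$$

**Step 2: if $R$ is large, then $G_F$ is small.** For every label $a$,
$$1-|\Psi_w(a)|^2\ge\mathbb E\big[|\phi_w(X_w)-\Psi_w(a)|^2\,\big|\,\sigma_w=a\big]\ge\delta|z_w-\Psi_w(a)|^2.$$
For $v\in V_{2k}$, choose $w^*\in V_k(v)$ maximizing $r_w$. Given $\sigma_v$, the label of $w^*$ attains the maximum defining $r_{w^*}$ with probability at least $p_0$. Bounding the other factors by $1$, we get
$$\mathbb E\Big[\prod_{w\in V_k(v)}|\Psi_w(\sigma_w)|^2\,\Big|\,\sigma_v\Big]\le1-p_0\delta r_{w^*}^2\le\exp\Big(-p_0\delta d^{-k}\sum_{w\in V_k(v)}r_w^2\Big).$$
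These products are independent given $\sigma_{V_{2k}}$. Hence, with $c'=p_0\delta d^{-k}/2$,
$$\|G_F\|_2\le e^{-c'R}.\tag{3}$$

**Step 3: if $R$ is small, then $G_F$ is close to a function of low degree.** Let $\bar\Psi_w=\sum_a\pi_a\Psi_w(a)$ and $\xi_w=\Psi_w-\bar\Psi_w$, so that $\|\xi_w\|_\infty\le2r_w$. For complex $z$, write
$$G(z)=\prod_{w\in V_k}\big(\bar\Psi_w+z\,\xi_w(\sigma_w)\big)=\sum_{j\ge0}z^jG_j.$$
Then $G(1)=G_F$, and $G_j$ has degree at most $j$ in $\sigma_{V_k}$.

Let $|z|=2$ and $f_w=2\operatorname{Re}\big(\bar\Psi_w^{\,*}z\,\xi_w\big)$, where $^*$ denotes complex conjugation. Then $f_w\in H$ and $\|f_w\|_\infty\le8r_w$. Moreover,
$$|\bar\Psi_w+z\,\xi_w(a)|^2\le1+f_w(a)+16r_w^2\le\exp\big(f_w(a)+16r_w^2\big).$$
Lemma 3, applied to the tree whose leaves are $V_k$, gives $\|G(z)\|_2\le e^{C'R}$ for a constant $C'$. Cauchy's formula and Minkowski's inequality then give $\|G_j\|_2\le2^{-j}e^{C'R}$. Therefore, for every $D\ge0$,
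$$\Big\|G_F-\sum_{j\le D}G_j\Big\|_2\le2^{-D}e^{C'R}.\tag{4}$$

**Step 4: combine the two cases.** Let $\pi_{\min}=\min_a\pi_a$, and set
$$\eta=\frac{\varepsilon\sqrt{\pi_{\min}}}4,\qquad T=\ln\frac{2^B}\eta,\qquad D=\Big\lceil\frac{(1+C'/c')T}{\ln2}\Big\rceil.$$
If $R\ge T/c'$, approximate $G_F$ by $0$ and use (3). Otherwise use (4). In both cases, $G_F$ is within $e^{-T}=2^{-B}\eta$ in $L^2$ of a function of degree at most $D$.

Let $A$ be any set of values of $S$, and let $g=\Pr(S\in A\mid\sigma_{V_k})$. By Definition 3, $g=\sum_Fc_FG_F$ with $\sum_F|c_F|\le2^B$. Adding the approximations and taking the real part gives a function $\tilde g$ of degree at most $D$ with $\|g-\tilde g\|_2\le\eta$. In particular, $\|\tilde g\|_2\le2$.

We have $D=O(B+\log(1/\varepsilon))$. So if $C_1$ is large enough, the theorem of Huang and Mossel applies at height $t=\Delta-k$, with $D\le e^{c_0t}$ and $2e^{-c_0t/2}\le\eta$. It follows that
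$$\operatorname{Var}\big(\Pr(S\in A\mid\sigma_o)\big)^{1/2}\le\operatorname{Var}\big(\mathbb E[\tilde g\mid\sigma_o]\big)^{1/2}+\eta\le2\eta.$$
Thus $|\Pr(S\in A\mid\sigma_o=a)-\Pr(S\in A)|\le2\eta/\sqrt{\pi_{\min}}=\varepsilon/2$ for every $a$. This proves Proposition 1. ∎

## C Proof of Theorem 1

### C.1 Sparse views lose information exponentially

**Lemma 4.** *There are $\varepsilon_0,\theta\in(0,1)$ and $C_2\ge1$ such that the following holds for all $t\ge0$ and $\varepsilon\le\varepsilon_0$. The channel from the root of a tree of height $t$ to independent $\varepsilon$-views of its leaves has leakage at most $C_2\theta^t$.*

*Proof.* Let $a\mapsto\mu_a$ be this channel, and let $\mu=\sum_a\pi_a\mu_a$. For $y\sim\mu$, put $\xi(a)=\mu_a(y)/\mu(y)-1$. Then $\xi\in H$, $\mathbb E\xi=0$ and $\|\xi\|_\infty\le1/\pi_{\min}$. Let $x_t=\mathbb E\|\xi\|_H^2$. The leakage equals $\mathbb E[-\min_a\xi(a)]\le C\sqrt{x_t}$. Also $x_0\le C\varepsilon$, because at height $0$ we have $\xi=0$ when the view is $*$.

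At height $t+1$, the law of the views given root label $a$ has density
$$G(a)=\prod_{i=1}^d\big(1+P\xi_i(a)\big)$$
with respect to $\mu^{\otimes d}$. Under this measure, $\xi_1,\dots,\xi_d$ are independent copies of $\xi$. With $\bar G=\sum_a\pi_aG(a)$, we have
$$x_{t+1}=\mathbb E_{\mu^{\otimes d}}\big[\bar G\,\|G/\bar G-\mathbf 1\|_H^2\big],$$
where the integrand is $0$ if $\bar G=0$. The integrand is bounded by a constant.

Let $J=\sum_{i<j}\|\xi_i\|_H\|\xi_j\|_H$. By independence, $\mathbb EJ^2\le Cx_t^2$. Expanding the product, and using that the $\xi_i$ are bounded and that $P\xi_i\in H$, we get
$$|\bar G-1|\le CJ,\qquad\Big\|G-\bar G\mathbf 1-\sum_iP\xi_i\Big\|_H\le CJ.$$
The $\xi_i$ are independent and centered, so (2) gives $\mathbb E\|\sum_iP\xi_i\|_H^2\le d\rho^2x_t$.

For $\zeta\in(0,1)$, split the expectation according to whether $\bar G\ge1-\zeta$. Using Minkowski's inequality on this event and Chebyshev's inequality on its complement,
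$$x_{t+1}\le\frac{\big(\sqrt{d\rho^2x_t}+Cx_t\big)^2}{1-\zeta}+\frac{Cx_t^2}{\zeta^2}.$$
Choose $\zeta$ and $\theta$ with $d\rho^2/(1-\zeta)<\theta^2<1$. There is then $x_*>0$ such that $x_t\le x_*$ implies $x_{t+1}\le\theta^2x_t$. Choose $\varepsilon_0$ so that $x_0\le x_*$. By induction, $x_t\le\theta^{2t}x_*$. ∎

### C.2 From layers to sketches

**Lemma 5.** *Let $B=nW(1+\log_2N)$, and let $s\ge1$ satisfy $Ls<n$. For every network in Definition 2 there are functions $\tau_0,\dots,\tau_L$ of $X$ with the following properties.*

1. *$\tau_0$ is constant, and $\tau_l=\big(\tau_{l-1},(S_v)_{v\in V_{ls}}\big)$.*
2. *For each fixed value of $\tau_{l-1}$, the statistic $S_v$ is given by a sketch of cost $B$ of $(X_u)_{u\in V_{(l-1)s}(v)}$.*
3. *The output $h_o^L$ is a function of $\tau_L$.*

*Proof.* We maintain the following invariant after layer $l$. States at heights above $ls$ are functions of $\tau_l$. For $v\in V_{ls}$, states in the subtree of $v$ are functions of $(\tau_l,X_v)$. This holds for $l=0$.

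Assume it holds for $l-1$. For $v\in V_{ls}$, let $S_v$ list, for each height $j\le(l-1)s$, the aggregate of the layer-$l$ messages of $V_j(v)$. Once $\tau_{l-1}$ is fixed, each coordinate of such an aggregate is a sum or maximum of functions of the individual $X_u$, for $u\in V_{(l-1)s}(v)$. We define messages arbitrarily on values of $X_u$ that are inconsistent with $\tau_{l-1}$.

By Lemma 2, a coordinate with $p_i$ bits has cost at most $p_i+\log_2N$. There are at most $n$ heights and $W$ coordinates, so $S_v$ has cost at most $B$.

Now consider any node $x$. If $x$ lies outside the subtree of $v\in V_{ls}$, then all nodes of $V_j(v)$ are at the same distance from $x$. Hence every $m_x^{l,k}$ is determined by three things:

- the statistics $S_v$;
- the messages from heights above $(l-1)s$, which are functions of $\tau_{l-1}$;
- if $x$ lies in the subtree of some $v'\in V_{ls}$, the messages from that subtree, which are functions of $(\tau_{l-1},X_{v'})$.

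The previous state of $x$ is determined by $\tau_{l-1}$, together with $X_{v'}$ in the last case. This proves the invariant for $l$. Property 3 follows from $Ls<n$. ∎

### C.3 Eliminating one layer

Write $\sigma_{\ge j}$ for the labels at heights at least $j$.

**Definition 4.** *A function $\tau$ of $X$ is $(j,\varepsilon)$-hidden if the joint law of $(\sigma_{\ge j},X)$ can be generated by the steps below, in such a way that $\tau(X)$ almost surely equals a fixed function of $Z$.*

1. *Sample $\sigma_{\ge j}$, and then independent $\varepsilon$-views $E_u$ of $\sigma_u$ for $u\in V_j$.*
2. *Sample a finitely valued variable $Z$ from a kernel that reads only $(E_u)_{u\in V_j}$.*
3. *Independently for $u\in V_j$, sample $X_u$ from a kernel $\kappa_u(\cdot\mid Z,\sigma_u)$.*

The variable $Z$ may contain a great deal of information about the leaves. The definition limits only what it says about $\sigma_{\ge j}$, and it keeps the subtrees conditionally independent. Conditional laws given events of probability zero are defined arbitrarily.

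**Lemma 6.** *Let $\tau$ be $(j,\varepsilon)$-hidden, and let $j<j'\le n$.*

1. *If $\varepsilon\le\varepsilon_0$ and $C_2\theta^{j'-j}\le\varepsilon'\le1$, then $\tau$ is $(j',\varepsilon')$-hidden.*
2. *Let $\Delta=j'-j$, $\beta=d^\Delta\varepsilon$, $B\ge1$ and $0<\gamma<1$. Suppose $\beta+\gamma\le1$ and $\Delta\ge C_1\log(2qB/\gamma)$. For each $v\in V_{j'}$ and each value $z$ of $\tau$, let $S_{v,z}$ be a sketch of cost $B$ of $(X_u)_{u\in V_j(v)}$. Then $\big(\tau,(S_{v,\tau})_{v\in V_{j'}}\big)$ is $(j',\beta+\gamma)$-hidden.*

*Proof.* Start from the construction in Definition 4, and write $\tau=z(Z)$. For $v\in V_{j'}$, let
$$O_v=(E_u)_{u\in V_j(v)},\qquad U_v=(\sigma_u)_{u\in V_j(v)}.$$
The pairs $(O_v,U_v)$ are independent given $\sigma_{\ge j'}$, and $Z$ reads only $O=(O_v)_v$. So the joint law of $(\sigma_{\ge j'},O,Z,U,X)$ is
$$\Pr(\sigma_{\ge j'})\cdot\prod_v\Pr(O_v\mid\sigma_v)\cdot\Pr(Z\mid O)\cdot\prod_v\Big[\Pr(U_v\mid\sigma_v,O_v)\prod_{u\in V_j(v)}\kappa_u(X_u\mid Z,\sigma_u)\Big].\tag{5}$$
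Let $Z'=(O,Z)$, and let $\kappa'_v(X_v\mid Z',\sigma_v)$ be the bracket in (5), summed over $U_v$. By (5), we may sample $\sigma_{\ge j'}$, then $O$, then $Z$, and finally the $X_v$ independently from the kernels $\kappa'_v$.

*Part 1.* By Lemmas 4 and 1, each $O_v$ can be generated from an $\varepsilon'$-view of $\sigma_v$. Then $Z'$ is generated from these views alone. Hence $Z'$ and $\kappa'_v$ satisfy Definition 4.

*Part 2.* Call $v$ *blank* if every entry of $O_v$ is $*$. This event is independent of all labels at heights at least $j$, and it has probability at least $1-\beta$. Therefore, for blank $v$, the law $\Pr(U_v\mid\sigma_v,O_v)$ is exactly the law of the leaves of a broadcast tree of height $\Delta$ with root label $\sigma_v$.

Fix a value of $Z'$ in which $v$ is blank. This fixes both the kernels $\kappa_u(\cdot\mid Z,\cdot)$ and the sketch $S_{v,z(Z)}$. Apply Proposition 1 with $Y_u=X_u$ and error $\gamma/q$. By Lemma 1, the channel
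$$a\ \longmapsto\ \text{the law of }S_{v,z(Z)}(X_v)\text{ under }\kappa'_v(\cdot\mid Z',a)\tag{6}$$
has leakage at most $\gamma$.

Now generate the variables in the following order.

- Sample $\sigma_{\ge j'}$ and $O$. Independently of $O$ given $\sigma_{\ge j'}$, sample a $\gamma$-view $E'_v$ of each $\sigma_v$. Set $A_v=(O_v,E'_v)$ if $v$ is blank, and $A_v=(O_v,\sigma_v)$ otherwise.
- Sample $Z$ from $O$.
- Independently for each $v$, sample a value $S_v$ from (6) at $a=\sigma_v$. If $v$ is blank, use $E'_v$ and Lemma 1. Otherwise, read $\sigma_v$ from $A_v$.
- Independently for each $v$, sample $X_v$ from $\kappa'_v(\cdot\mid Z',\sigma_v)$ conditioned on $S_{v,z(Z)}(X_v)=S_v$.

The variable $Z'$ does not read the $E'_v$. Given $(\sigma_{\ge j'},Z')$, they are therefore still independent $\gamma$-views, so the $S_v$ are independent with laws (6). After the last step, the $X_v$ are independent with laws $\kappa'_v$ given $(\sigma_{\ge j'},Z')$, as (5) requires.

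The variable $Z''=(Z',(S_v)_v)$ determines $\big(\tau,(S_{v,\tau})_v\big)$ and is generated from $(A_v)_v$ alone. The last step reads only $Z''$ and $\sigma_v$.

Finally, given $\sigma_{\ge j'}$, the $A_v$ are independent and the law of $A_v$ depends only on $\sigma_v$. Whatever $\sigma_v$ is, $A_v$ consists entirely of the symbol $*$ with probability at least $(1-\beta)(1-\gamma)$. The channel $\sigma_v\mapsto A_v$ thus has leakage at most $\beta+\gamma$. By Lemma 1, $A_v$ can be generated from a $(\beta+\gamma)$-view of $\sigma_v$. Hence $Z''$ satisfies Definition 4. ∎

### C.4 Completing the proof

Let $B$ be as in Lemma 5, and set
$$\gamma=\varepsilon_0/2,\qquad\Delta=\lceil C_1\log(2qB/\gamma)\rceil,\qquad\varepsilon'=\gamma d^{-\Delta}.$$
Let $t\ge1$ be the least integer with $C_2\theta^t\le\varepsilon'$, and let $s=t+\Delta$. Then $t=O(\Delta)$, so $s\le C\log(Wn)$.

Suppose first that $Ls<n$, and take $\tau_0,\dots,\tau_L$ from Lemma 5. We claim that $\tau_l$ is $(ls,\varepsilon_0)$-hidden. For $l=0$, take $Z$ constant and $X_u=\sigma_u$.

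Assume the claim for $l-1$. By Lemma 6(1), $\tau_{l-1}$ is $((l-1)s+t,\varepsilon')$-hidden. By Lemma 2(4), each new statistic $S_v$ is also a sketch of cost $B$ of the leaf vectors of the subtrees of height $(l-1)s+t$. Lemma 6(2), with $\beta=d^\Delta\varepsilon'=\gamma$, gives the claim for $l$.

The output is a function of $\tau_L$. Its joint law with $\sigma_o$ can therefore be generated from $\varepsilon_0$-views of the labels at height $Ls$. By Lemmas 4 and 1 and the data processing inequality,
$$\operatorname{Adv}(h_o^L)\le C_2\,\theta^{\,n-Ls}.$$
If $Ls\ge n$, this inequality is trivial because $C_2\ge1$. Finally, $\theta^n=N^{-c}$ with $c=\log_d(1/\theta)$, and $C_2\theta^{-Ls}\le(Wn)^{CL}$ because $Wn\ge2$. This proves Theorem 1. ∎

## D Proofs of Theorems 2 and 3

### D.1 Proof of Theorem 2

Let $\Lambda_v(a)$ be the probability of the observed vector $X_v$ given $\sigma_v=a$. At a leaf, $\Lambda_v(a)=\mathbf 1[\sigma_v=a]$. At an internal node, BP computes
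$$\Lambda_v(a)=\prod_{u\text{ child of }v}\ \sum_bP(a,b)\Lambda_u(b).\tag{7}$$
Define $\hat\Lambda_v$ by the same recursion, but at every internal node round each positive entry down to an integer power of $e^{-1/N^2}$.

The right side of (7) is monotone and homogeneous of degree one in each child's vector. By induction, $e^{-i(v)/N^2}\Lambda_v\le\hat\Lambda_v\le\Lambda_v$, where $i(v)\le N$ counts the internal nodes in the subtree of $v$. Thus
$$(1-1/N)\Lambda_v\le\hat\Lambda_v\le\Lambda_v.\tag{8}$$
The tree has fewer than $2N$ edges, so every positive entry of $\Lambda_v$ is at least $e^{-CN}$. Each entry of $\hat\Lambda_v$ therefore has $O(N^3)$ possible values, and $\hat\Lambda_v$ has a code of $O(n)$ bits.

In layer $l$, let $j=(l-1)s$ and $s'=\min\{s,n-j\}$. Messages have $d^{s'}$ coordinates. Each $u\in V_j$ writes the code of $\hat\Lambda_u$ in the coordinate indexed by its position below its ancestor of height $j+s'$. All other entries of all messages are zero.

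For $v\in V_{j+s'}$, the nodes of height $j$ in $Q_v^{s'}$ are exactly its descendants $V_j(v)$. So $v$ receives all their codes in separate coordinates and can compute $\hat\Lambda_v$. After $\lceil n/s\rceil$ layers, the root outputs $\hat\Lambda_o$.

Let $a,b$ attain $\alpha_n$, and let $A$ be the event $\hat\Lambda_o(a)>\hat\Lambda_o(b)$. Summing over leaf configurations and using (8) twice,
$$\Pr(A\mid\sigma_o=a)-\Pr(A\mid\sigma_o=b)\ \ge\ \sum\big(\hat\Lambda_o(a)-\hat\Lambda_o(b)\big)_+-\frac1N\ \ge\ \alpha_n-\frac2N.$$
Similarly, the guess $\arg\max_a\pi_a\hat\Lambda_o(a)$ is correct with probability at least $\sum\max_a\pi_a\hat\Lambda_o(a)$. By (8), this is at least $1-1/N$ times the Bayes optimum. ∎

**Sharing the maps.** Suppose $K\ge2$, all nodes use the same maps, and each node receives an independent uniform feature in $[N^3]$. Siblings have distinct features throughout the tree with probability $1-O(N^{-2})$. The positions needed above can then be computed in three stages, with width $O(n)$.

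First, nodes learn their heights in $\lceil n/s\rceil$ layers. In layer $l$, the nodes of height at most $(l-1)s$ send $1$. Any other node whose first nonzero aggregate is at hop $k\le s$ has height $(l-1)s+k$.

Second, each node sends the first $d-1$ powers of its feature, in coordinates indexed by its height modulo $3$. At hop $2$, a node reads the power sums of its siblings' features. These determine its rank among its siblings.

Third, each node sends its rank in a coordinate indexed by its height. A node of height $j$ reads the rank of its $k$-th ancestor in coordinate $j+k$ at hop $k$. The ranks serve as positions, and the total depth is $2\lceil n/s\rceil+2$.

### D.2 Proof of Theorem 3

Consider a network with advantage at least $\alpha$. We have $KL\ge n$, since otherwise the root's state does not depend on any leaf. In particular, $L\ge1$. For large $n$, Theorem 1 gives
$$CL\log(Wn)\ge c\log N-\log(1/\alpha)\ge\tfrac c2\log N.$$
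Since $W\ge n^2$, we have $\log(Wn)\le\frac32\log W$, so $L=\Omega(n/\log W)$. Together, these inequalities give the lower bound.

For the upper bound, let $Cnd^s$ bound the width in Theorem 2, and take
$$s=\min\big\{K,\ \lfloor\log_d(W/(Cn))\rfloor\big\}.$$
Since $W/n\ge\sqrt W$, for large $n$ we have $s\ge1$ and $s=\Omega(\min\{K,\log W\})$. The resulting network has width at most $W$, depth $\lceil n/s\rceil$, and advantage at least $\alpha_*-2/N\ge\alpha$. ∎

## E Proof of Proposition 2

**Part 1.** Encode each message as a one-hot vector of $M$ bits. The sum of these vectors determines the multiset, so Theorem 1 applies with $W=M$.

**Part 2.** A $2n$-hop GNN can simulate the virtual node, so Theorem 1 applies. For the additional bound, we may assume $KL<n$.

By induction, the state of a node after layer $l$ is a function of the first $l$ global aggregates and the leaves within distance $Kl$. For a node in the subtree of $u\in V_{KL}$, all leaves within distance $KL$ lie below $u$. For a higher node, there are no such leaves.

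Hence, once the earlier global aggregates are fixed, the next one is a sketch of cost $O(Wn)$ of $(X_u)_{u\in V_{KL}}$. By Lemma 2(3), the list of all $L$ global aggregates is a sketch of cost $B=O(LWn)$, and it determines the output. Proposition 1, with $\Delta=n-KL$ and $Y_u=X_u$, bounds the advantage by $2Be^{-c(n-KL)}$.

**Part 3.** Only Lemma 5 changes. In layer $l$, let $S_v$, for $v\in V_{ls}$, contain the aggregate of the messages of all tokens below $v$, together with the individual messages of the first $r$ and last $r$ of these tokens. An individual message is a sum with one nonzero term. So for fixed $\tau_{l-1}$, the statistic $S_v$ is a sketch of cost $O(W(n+r))$.

Every prefix or suffix aggregate consists of whole subtrees and a part of the token's own subtree. Every token in its window lies in its own subtree, or is among the first or last $r$ tokens of another one. By induction, the state after layer $l$ of a token below $v\in V_{ls}$ is a function of $(\tau_l,X_v)$, and the output is a function of $\tau_L$. Appendix C.4 now applies with $s=O(\log(Wrn))$. ∎
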